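\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}

\title{BFBt Preconditioning of Nonsymmetric Double Saddle-Point Systems:\\ Sharp Rates and Flow Across the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze block-triangular BFBt preconditioners for double saddle-point systems whose first Schur complement has a positive definite symmetric part, assuming exact solves with the two leading blocks. In terms of two commutator constants, we determine the exact region of the complex eigenvalues and the exact worst-case convergence factor of GMRES. We then consider an upwind Marker-and-Cell discretization of an implicit time step for the linearized Navier-Stokes-Darcy equations on a square or cube. The wind may cross the boundary, provided that it does so transversally and is small where two sides meet. We add a BFBt term for the convection and the boundary flux to the inverse nested Schur complement of the symmetric part. For $\nu\Delta t\le1$, we prove that GMRES then converges in an energy norm at a rate independent of the mesh size, the viscosity $\nu$, the Courant number and the permeability. With prescribed inflow and outflow and no porous medium, only scalar solves are needed. The rate depends on the product $\Lambda$ of the time step $\Delta t$ and the $W^{1,\infty}$ norm of the wind. In three dimensions the iteration count can be exponential in $\Lambda$, and a shift reduces it to $O(\Lambda\log\Lambda)$.

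\medskip\noindent
{\em Keywords:} double saddle-point system; BFBt; least-squares commutator; GMRES; Navier-Stokes-Darcy equations; inflow and outflow
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the iterative solution of real linear systems with the matrix
\begin{equation}
\mathcal K=\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&0\end{bmatrix},
\label{eq:K}
\end{equation}
where $A$ is symmetric positive definite, $D+D^T$ is positive semidefinite, and $C$ has full row rank. The first block row and column may be absent. The two Schur complements are
$$S_1=D+BA^{-1}B^T=H+N,\qquad S_2=CS_1^{-1}C^T .$$
Here $H$ is symmetric and $N$ is skew-symmetric, and we assume throughout that $H$ is positive definite. Our preconditioners have the form
\begin{equation}
\widehat{\mathcal M}_{LT}=\begin{bmatrix}A&0&0\\ B&-S_1&0\\ 0&C&\widehat S_2\end{bmatrix}.
\label{eq:M}
\end{equation}
Thus systems with $A$ and $S_1$ are solved exactly, and only $S_2$ is approximated. The BFBt approximation is
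\begin{equation}
\widehat S_2^{-1}=R^TS_1R,\qquad R=C^T(CC^T)^{-1}.
\label{eq:bfbt}
\end{equation}

Elman \cite{Elman99} introduced \eqref{eq:bfbt} for the Oseen equations and showed that it is exact for a constant wind with periodic boundary conditions. It later became the least-squares commutator preconditioner \cite{EHSST06}. Greif \cite{Greif26} carried it over to \eqref{eq:K}, analyzed the spectrum mainly in the symmetric case, and asked for an analysis of the complex eigenvalues in the nonsymmetric case. For the Stokes-Darcy equations he also used the linearity of \eqref{eq:bfbt} in $S_1$: the viscous contribution is replaced by $\nu I$, and the BFBt form is kept for an interface term. That splitting is our starting point.

For flow without convection, robust preconditioners are well developed. Examples are the Cahouet-Chabard method for the time-dependent Stokes equations \cite{CC88,MSW12} and the Stokes-Darcy solvers of \cite{BKKM22}; see \cite{CL26,GH23} for further Marker-and-Cell (MAC) preconditioners. With convection, the available estimates for mass-matrix and commutator preconditioners deteriorate as the viscosity tends to zero \cite{ES96,LW04,OV07}. Experiments for time-dependent problems show a mild dependence on the viscosity \cite{SEKW01}, but block preconditioners can be sensitive to the Courant number \cite{HKKS25} and to the treatment of the boundary \cite{ET09}. Augmented Lagrangian methods control the Schur complement at the price of a coupled velocity block that needs a special solver \cite{BO11,FMW19}.

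We address two questions. The first is algebraic: what does the size of the commutator say about the eigenvalues and about GMRES? Theorem~\ref{thm:exact} gives the exact answer for every $S_1$ with $H\succ0$. For instance, suppose that $H$ commutes with the projector $P=RC$, and that the commutator of $N$ with $P$ has size $\alpha$ relative to $H$. Then the worst-case convergence factor is $\tanh^2(\pi\alpha/4)$, however large $N$ itself may be.

The second question is whether a BFBt method can be proved robust when fluid crosses the boundary, as it does at an inlet, an outlet or a porous interface. Our main result, Theorem~\ref{thm:main}, concerns an implicit time step of the MAC scheme on a square or cube. It holds for Lipschitz winds that are transversal to the boundary wherever they are not small there, and that are small where two sides meet. It shows that
\begin{equation}
\widehat S_2^{-1}=(CH^{-1}C^T)^{-1}+R^T(N+\Theta)R
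\label{eq:new}
\end{equation}
gives a GMRES rate independent of the mesh size, the viscosity $\nu\le1/\Delta t$, the Courant number and the Darcy block. Here $\Theta$ is an explicit diagonal matrix supported next to the boundary. The first term involves only the symmetric part of the problem, and any spectrally equivalent matrix may replace it. For the upwind scheme with prescribed inflow and outflow and no porous medium, we obtain a preconditioner that needs only scalar convection-diffusion and Poisson solves. To our knowledge, no such estimate has been published for flow across the boundary.

The rate depends on $\Lambda=\Delta t\,\|w\|_{W^{1,\infty}}$, where $w$ is the wind, but $\Lambda$ need not be small. We show that smooth three-dimensional flows can force an iteration count of order $e^{\pi\Lambda/2}$, and that a shifted preconditioner reduces the count to $O(\Lambda\log\Lambda)$.

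Section~\ref{sec:inexact} contains a general GMRES estimate, which we apply to \eqref{eq:bfbt} in Section~\ref{sec:bfbt}. Section~\ref{sec:mac} treats the flow problem, and Section~\ref{sec:conc} lists what remains open.

\section{An inexact $S_2$ in the nonsymmetric case}\label{sec:inexact}

We write $\Re F=(F+F^*)/2$ and $\|u\|_F^2=u^*Fu$. Norms without a subscript are Euclidean. With $W=\widehat S_2^{-1}S_2$, the preconditioned matrix is
\begin{equation}
\mathcal T=\widehat{\mathcal M}_{LT}^{-1}\mathcal K=\begin{bmatrix}I&A^{-1}B^T&0\\0&I&-S_1^{-1}C^T\\0&0&W\end{bmatrix}.
\label{eq:T}
\end{equation}
We denote by $\mathbf r_k$ the residual after $k$ steps of GMRES applied to $\mathcal T$, in the inner product specified in each statement.

\subsection{The inverse of $S_2$}

Let the columns of $Z$ be a basis of $\ker C$ with $Z^THZ=I$, so that $\|(Z^TS_1Z)^{-1}\|\le1$. If $C\widetilde R=I$, then block elimination in the basis $[\widetilde R\ \ Z]$ gives
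\begin{equation}
S_2^{-1}=\widetilde R^TS_1\widetilde R-\widetilde R^TS_1Z\,(Z^TS_1Z)^{-1}Z^TS_1\widetilde R .
\label{eq:schur}
\end{equation}
Put $S_H=CH^{-1}C^T$. The vector $u_f=S_1^{-1}C^TS_2^{-1}f$ satisfies $Cu_f=f$ and
\begin{equation}
f^TS_2^{-1}f=\|u_f\|_H^2\ \ge\ \min_{Cu=f}\|u\|_H^2=f^TS_H^{-1}f .
\label{eq:energy}
\end{equation}
Applying the first equality to $S_1^T$, we obtain for every vector $r$
\begin{equation}
|f^TS_2^{-1}CS_1^{-1}r|\le (f^TS_2^{-1}f)^{1/2}\,\|r\|_{H^{-1}} .
\label{eq:adj}
\end{equation}

\subsection{A bound for GMRES}

We do not require the field of values of $W$ to avoid the origin. Instead we use positivity of the pencil
$$G(s)=(1-s)\widehat S_2^{-1}+sS_2^{-1}$$
for complex $s$. Re-expanding a Neumann series through a conformal map is a classical device \cite{NV83}, and the reduction of a block-triangular iteration to its Schur complement is studied in \cite{SSR20}. Here positivity gives explicit constants without any assumption of normality.

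\begin{theorem}\label{thm:gmres}
Let $Y$ be symmetric positive definite, with
$$\Re S_2^{-1}\succeq Y,\qquad \|Y^{-1/2}(S_2^{-1}-\widehat S_2^{-1})Y^{-1/2}\|\le\beta .$$
Let $\psi$ be analytic in the unit disc, with $\psi(0)=1$ and $\psi(\rho)=0$ for some $\rho\in(0,1)$. Suppose that $\Re G(s)\succ0$ on the range of $\psi$. Then for each $k\ge4$ there is a real polynomial $r$ of degree at most $k$ with $r(0)=1$ and
\begin{equation}
\|r(\mathcal T)\|_{\mathcal N}\le\frac{2(1+\beta)^4}{1-\rho}\,\rho^{k-3},\qquad \mathcal N=\diag(A,H,Y^{-1}).
\label{eq:gmres}
\end{equation}
In particular, this bounds $\|\mathbf r_k\|_{\mathcal N}/\|\mathbf r_0\|_{\mathcal N}$.
\end{theorem}

\begin{proof}
After scaling the third block we may assume that $Y=I$. Put $E=S_2^{-1}-\widehat S_2^{-1}$. Then $\|S_2\|\le1$ and $I-W=ES_2$, so $\|I-W\|\le\beta$.

\smallskip\noindent{\em The trailing block.} The function
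$$\Phi(t)=G(\psi(t))^{-1}=S_2\bigl[I-(1-\psi(t))(I-W)\bigr]^{-1}$$
is analytic in the disc and has a positive definite real part. Since $\psi(0)=1$, its Taylor coefficients are $\Phi_j=S_2q_j(W)$, with polynomials $q_j$ of degree at most $j$. For $j\ge1$ and $0<t<1$,
$$t^j\Phi_j=\frac1\pi\int_0^{2\pi}\Re\Phi(te^{i\theta})\,e^{-ij\theta}\,d\theta .$$
The mean of $\Re\Phi$ over a circle is $\Re S_2$, so the Cauchy-Schwarz inequality gives $\|\Phi_j\|\le2$. Set $q=\sum_{j\le k-4}\rho^jq_j$ and $\widetilde r(z)=(1-z)(1-zq(z))$. Because $\Phi(\rho)=S_2W^{-1}$,
$$\widetilde r(W)=WE\bigl(\Phi(\rho)-S_2q(W)\bigr),\qquad
\|\widetilde r(W)\|\le(1+\beta)\beta\,\frac{2\rho^{k-3}}{1-\rho}.$$

\smallskip\noindent{\em The full matrix.} Take $r(z)=(1-z)^2\widetilde r(z)$. Only the last block column of $(I-\mathcal T)^2$ is nonzero. Its entries are
$$-A^{-1}B^TS_1^{-1}C^T,\qquad S_1^{-1}C^T(I-W),\qquad (I-W)^2 .$$
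We have $\|S_1^{-1}C^Tp\|_H^2=\Re(p^*S_2p)\le\|p\|^2$. Also $\|A^{-1}B^Tv\|_A\le\|v\|_H$, since $H\succeq BA^{-1}B^T$. Hence this column has norm at most $(1+\beta)^2$. The last block row of $\widetilde r(\mathcal T)$ is $[0\ \ 0\ \ \widetilde r(W)]$, and \eqref{eq:gmres} follows. As $\mathcal T$ is real, the bound persists when the coefficients of $r$ are replaced by their real parts.
\end{proof}

\begin{remark}
For GMRES in the Euclidean inner product the same polynomial gives the same factor $\rho$, with the constant multiplied by $\operatorname{cond}(\mathcal N)^{1/2}$.
\end{remark}

\section{BFBt preconditioning}\label{sec:bfbt}

\subsection{Two commutator constants}

By \eqref{eq:schur} with $\widetilde R=R$, the approximation \eqref{eq:bfbt} is exact if $S_1$ commutes with $P$. We measure the two parts of the commutator by constants $\gamma$ and $\alpha$ such that
\begin{equation}
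|z^THg|\le\gamma\|z\|_H\|g\|_H,\qquad |z^TNg|\le\alpha\|z\|_H\|g\|_H
\label{eq:ga}
\end{equation}
for all $g\in\operatorname{range}(C^T)$ and $z\in\ker C$. Every system satisfies \eqref{eq:ga} with some $\gamma<1$ and $\alpha<\infty$. No bound is imposed on $N$ within either subspace.

Define
$$\Sigma=\Bigl\{\frac1{1-\tau^2}:\ |\tau|^2\le\gamma|\Re\tau|+\alpha|\Im\tau|\Bigr\}.$$
Here $\tau$ ranges over the four discs with diameters $[0,\pm\gamma\pm i\alpha]$. The reciprocals $1/\tau$ fill the complement of the rhombus
$$\Diamond=\{\zeta:\ \gamma|\Re\zeta|+\alpha|\Im\zeta|<1\},$$
which contains $[-1,1]$. Let $\varphi$ map $\Diamond$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$, and put
$$\rho(\gamma,\alpha)=\varphi(1)^2 .$$
If one of the constants vanishes, $\Diamond$ is a strip and
\begin{equation}
\rho(0,\alpha)=\tanh^2\frac{\pi\alpha}4,\qquad \rho(\gamma,0)=\tan^2\frac{\pi\gamma}4 .
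\label{eq:tanh}
\end{equation}

\subsection{Eigenvalues and convergence}

\begin{theorem}\label{thm:exact}
Let $0\le\gamma<1$ and $\alpha\ge0$, not both zero, and let $\rho=\rho(\gamma,\alpha)$. Consider all systems \eqref{eq:K}, of any size, that satisfy \eqref{eq:ga}, preconditioned by \eqref{eq:M} and \eqref{eq:bfbt}.
\begin{itemize}
\item[(i)] The union of the spectra of the matrices $\mathcal T$ is exactly $\Sigma$.
\item[(ii)] Each system satisfies \eqref{eq:gmres} with $Y=(1-\gamma^2)R^THR$ and $\beta=(\gamma+\alpha)^2/(1-\gamma^2)$.
\item[(iii)] For each $k$, some system and some $\mathbf r_0\neq0$ give $\|\mathbf r_k\|_{\mathcal N}\ge\rho^k\|\mathbf r_0\|_{\mathcal N}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\em Inclusion of the eigenvalues.} Let $F_{ij}$, $H_{ij}$ and $N_{ij}$ be the blocks of the bilinear forms of $S_1$, $H$ and $N$ in the basis $[R\ \ Z]$. By \eqref{eq:schur}, $G(\zeta^2)=F_{11}-\zeta^2F_{12}F_{22}^{-1}F_{21}$ is a Schur complement of
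$$\begin{bmatrix}F_{11}&\zeta F_{12}\\ \zeta F_{21}&F_{22}\end{bmatrix}.$$
The real part of this matrix has diagonal blocks $H_{11}$ and $H_{22}$, and its lower left block is $(\Re\zeta)H_{21}+i(\Im\zeta)N_{21}$. By \eqref{eq:ga} it is positive definite for $\zeta\in\Diamond$. Schur complements inherit this property, so $\Re G(\zeta^2)\succ0$ on $\Diamond$. If $\mu\ne1$ is an eigenvalue of $W$, then $G(s)$ is singular at $s=\mu/(\mu-1)$. Thus $s=\zeta^2$ with $\zeta\notin\Diamond$, which says that $\mu\in\Sigma$. The remaining eigenvalue $1$ of $\mathcal T$ also lies in $\Sigma$.

\smallskip\noindent{\em The upper bound.} The map $\varphi$ is odd, so $s(t)=\varphi^{-1}(\sqrt t)^2$ is analytic and injective in the disc, with $s(0)=0$ and $s(\rho)=1$. Apply Theorem~\ref{thm:gmres} with $\psi(t)=s\bigl((\rho-t)/(1-\rho t)\bigr)$. Its hypotheses on $Y$ and $\beta$ follow from \eqref{eq:energy}, \eqref{eq:schur} and \eqref{eq:ga}.

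\smallskip\noindent{\em Attainment of the eigenvalues.} Take $B=0$ and
$$D=\begin{bmatrix}1+it&\gamma'+i\alpha'\\ \gamma'+i\alpha'&1+it\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},$$
with $t\in\mathbb R$, $|\gamma'|\le\gamma$ and $|\alpha'|\le\alpha$. Represent each complex entry by the usual real $2\times2$ matrix. Then \eqref{eq:ga} holds, and $W$ represents the number $1/(1-\tau^2)$ with $\tau=(\gamma'+i\alpha')/(1+it)$. These values of $\tau$ fill the four discs, which completes the proof of (i).

\smallskip\noindent{\em The lower bound.} The function $m=s/(s-1)$ vanishes at $0$ and has one simple pole, at $\rho$. It extends continuously to the unit circle, with values in $\Sigma$. If $\deg r\le k$ and $r(0)=1$, then $r(m(t))\bigl((\rho-t)/(1-\rho t)\bigr)^k$ is analytic in the disc and equals $\rho^k$ at $0$. Therefore
$$\frac1{2\pi}\int_0^{2\pi}|r(m(e^{i\theta}))|^2d\theta\ge\rho^{2k}.$$
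By Carath\'eodory's convexity theorem, finitely many boundary values $\mu_j$ of $m$, with weights $c_j^2$, reproduce the means of $m^a\overline m^{\,b}$ for $0\le a,b\le k$. Hence
\begin{equation}
\sum_jc_j^2=1,\qquad \sum_jc_j^2|r(\mu_j)|^2\ge\rho^{2k}\quad\text{for all such } r .
\label{eq:quad}
\end{equation}
Form the direct sum of the examples with eigenvalues $\mu_j$; here $Y$ is a multiple of the identity. Let $\mathbf r_0=(0,0,p)$, where the $j$th part of $p$ has norm $c_j$. The last block of $r(\mathcal T)\mathbf r_0$ is $r(W)p$, and (iii) follows.
\end{proof}

The block partitioning above goes back to \cite{Elman99,Greif26}, and the lower bound is a Bernstein-Walsh argument; see \cite{DTT98}. Related eigenvalue regions for matrices with a sectorial field of values are given in \cite{LS14}.

\section{Application: Marker-and-Cell discretization of the Navier-Stokes-Darcy equations}\label{sec:mac}

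One linearized implicit time step leads to
$$\sigma u+w\cdot\nabla u-\nu\triangle u+\nabla p=\text{data},\qquad \nabla\cdot u=0\qquad\text{in }\Omega=(0,1)^d,$$
where $d=2$ or $3$, $\sigma=1/\Delta t$ and $\nu>0$. The interface $\Gamma$ with the porous medium is either the side $x_d=0$ or empty. The normal velocity is unknown on $\Gamma$. On the other sides it is prescribed, and it need not vanish.

\subsection{Discretization and assumptions}\label{sec:setup}

Divide $\Omega$ into cubic cells of side $h\le1/2$. Pressures are located at cell centers. A velocity $u$ has one value $u(x)$ at each face center $x\in\overline\Omega$, and $u_i$ denotes its values on the faces normal to $e_i$. Let $V$ be the space of velocities that vanish on $\partial\Omega\setminus\Gamma$, and let $V_0$ be the subspace of those that vanish on $\partial\Omega$. The matrix $C$ is the negated divergence on $V$. If $\Gamma$ is empty, cell functions are taken to have mean zero.

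Two parallel faces $x$ and $x+he_j$ in $\overline\Omega$ form a {\em link}, with midpoint $\bar x$. We write $\partial_ju(\bar x)=(u(x+he_j)-u(x))/h$, and $\nabla u$ collects these differences over all links. For a vector function $a$, central differencing of $a\cdot\nabla$ in skew-symmetric form gives the matrix $N^a$ defined by
$$v^TN^au=\frac1{2h}\sum_{\rm links}a_j(\bar x)\bigl[v(x)u(x+he_j)-u(x)v(x+he_j)\bigr].$$

For a side $s$ of $\Omega$ with outer normal $n_s$, let $T_s$ be the set of interior faces whose centers lie at distance $h/2$ from $s$. These faces carry the tangential velocity next to $s$. Put $T=\bigcup_sT_s$, and let $u_T$ and $u_\Gamma$ be the parts of $u$ on $T$ and $\Gamma$. Define
$$\ell=h+\sqrt{\nu/\sigma},\qquad \omega=|w|+\sigma\ell,\qquad \nu_j=\nu+h|w_j| .$$
The matrix $\Theta$ in \eqref{eq:new} is diagonal, with entries $\omega(x)/h$ on $T\cup\Gamma$ and zero elsewhere. We use the norms
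$$|u|_*^2=\sigma\|u\|^2+\|u\|_\Theta^2,\qquad \en{u}^2=|u|_*^2+\sum_j\|\nu_j^{1/2}\partial_ju\|^2 .$$

Our assumptions involve two constants, $\Lambda>0$ and $M\ge1$.
\begin{itemize}
\item[(A1)] $\nu\le\sigma$, $\|w\|_\infty\le\Lambda\sigma$ and $\Lip(w)\le\Lambda\sigma$.
\item[(A2)] $|w|\le M(|w\cdot n_s|+\sigma\ell)$ on each side $s$, and $|w|\le M\sigma\ell$ where two sides meet.
\item[(A3)] $N=N^w$, and
$$\en u^2\le M\|u\|_H^2\quad\text{on }V,\qquad \|v\|_H^2\le M\bigl(\en v^2+\nu h^{-2}\|v_T\|^2\bigr)\quad\text{on }V_0 .$$
\end{itemize}
Assumption (A1) bounds neither the Courant number $\|w\|_\infty/(\sigma h)$ nor the mesh P\'eclet number. Assumption (A2) holds, for example, if the tangential part of $w$ vanishes on each side. The normal part is then arbitrary and may change sign. The upper bound in (A3) is required only on $V_0$, so it places no restriction on the Darcy block.

The main example is the upwind scheme
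\begin{equation}
D=\sigma I+\nu\mathcal L+N_{\rm up},\qquad N_{\rm up}=N^w+\tfrac12D_w+\tfrac12D_\partial .
\label{eq:upwind}
\end{equation}
The symmetric matrices $\mathcal L$ and $D_w$ are defined by
$$u^T\mathcal Lu=\|\nabla u\|^2+h^{-2}\sum_{x\in T\cup\Gamma}\lambda(x)u(x)^2,\qquad u^TD_wu=h\sum_j\bigl\||w_j|^{1/2}\partial_ju\bigr\|^2,$$
with $0\le\lambda\le2d$. An adjacent no-slip wall contributes $2$ to $\lambda$, and a slip law of Beavers-Joseph-Saffman type contributes a value between $0$ and $2$. The matrix $D_\partial$ is diagonal. Its entry at $x$ is the sum of $|w\cdot n_s|/h$ over the sides with $x+hn_s\notin\overline\Omega$, where $w$ is evaluated at the nearest point of $s$. This is first-order upwinding, with the momentum that enters through the boundary moved to the right-hand side. The Darcy matrix $A$ may be any symmetric positive definite matrix, and $B$ may be any matrix whose rows vanish off $\Gamma$.

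In the rest of the paper, $\lesssim$, $\gtrsim$ and $\simeq$ hide constants that depend only on $d$, $\Lambda$ and $M$.

\subsection{Approximation of the nested Schur complement}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $Y=S_H^{-1}+R^T\Theta R$. Then
\begin{equation}
\Re S_2^{-1}\gtrsim Y,\qquad \bigl\|Y^{-1/2}(S_2^{-1}-R^TNR)Y^{-1/2}\bigr\|\lesssim1 .
\label{eq:main}
\end{equation}
Let $X$ be symmetric with $M^{-1}Y\preceq X\preceq MY$, and take $\widehat S_2^{-1}=X+R^TNR$. Then GMRES in the inner product $\mathcal N=\diag(A,H,X^{-1})$ satisfies
\begin{equation}
\|\mathbf r_k\|_{\mathcal N}\le c\,\rho^k\|\mathbf r_0\|_{\mathcal N},
\label{eq:robust}
\end{equation}
where $c$ and $\rho<1$ depend only on $d$, $\Lambda$ and $M$.
\end{theorem}

\begin{corollary}\label{cor:upwind}
Assume (A1) and (A2). For the upwind scheme \eqref{eq:upwind}, the estimate \eqref{eq:robust} holds for the preconditioner \eqref{eq:new}, uniformly in $A$, $B$ and $\lambda$. If $\Gamma$ is empty, it also holds, with $X=\Re\widehat S_2^{-1}$, for
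\begin{equation}
\widehat S_2^{-1}=\nu I+(CC^T)^{-1}C(\sigma I+N_{\rm up})C^T(CC^T)^{-1}.
\label{eq:explicit}
\end{equation}
\end{corollary}

With \eqref{eq:explicit}, one application of the preconditioner requires $d$ scalar convection-diffusion solves and two Poisson solves.

The difficult part of the theorem is the first inequality in \eqref{eq:main}. The vector $Rf$ slips along the boundary, whereas the true velocity $u_f$ may not. We must show that $u_f$ nevertheless dissipates an amount of energy comparable to $\|Rf\|_\Theta^2$. At an outlet this energy is lost in a boundary layer. At an inlet it is carried into the domain as vorticity. Lemma~\ref{lem:hidden} covers both cases.

\subsection{Auxiliary estimates}

We assume (A1) and (A2) throughout this subsection. Assumption (A3) is needed only where $H$ appears. The local thickness of the boundary layer is $\delta=h+\nu/\omega$. The definitions give
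\begin{equation}
\begin{gathered}
h\le\delta\le\ell\le2,\qquad \omega+\Lip(\omega)\lesssim\sigma\le\omega/\delta,\\
\nu_j\le\omega\delta\le\omega^2/\sigma,\qquad w_j^2\le\nu_j\,\omega/\delta .
\end{gathered}
\label{eq:scales}
\end{equation}
Since $\omega\ge\sigma\ell$, we have $\omega(x)\simeq\omega(y)$ and $\delta(x)\simeq\delta(y)$ whenever $|x-y|\lesssim\ell$.

We need three elementary facts. First, writing each neighboring value as $u(x)$ plus a difference gives
\begin{equation}
|(N^wu)(x)|\lesssim\sum_{\text{links at }x}|w_j||\partial_ju|+(\sigma+\Theta_{xx})|u(x)| .
\label{eq:point}
\end{equation}

Second, a nonnegative grid function $\phi$ on a line across $\Omega$ satisfies $h^{-1}\max\phi\le\sum\phi+\sum|\partial_j\phi|$. Take $\phi=\omega u^2$ and $\phi=\sigma\ell u^2$, and use $h\|\nabla u\|\lesssim\|u\|$ in the second case. This gives
\begin{equation}
\|u\|_\Theta^2\lesssim\sigma\|u\|^2+\|u\|\|\omega\nabla u\|,\qquad
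\frac{\sigma\ell}h\|u_T+u_\Gamma\|^2\lesssim\sigma\|u\|^2+\nu\|\nabla u\|^2 .
\label{eq:trace}
\end{equation}

Third, let $\curl v$ collect the values $\partial_jv_i-\partial_iv_j$, $i<j$, at the interior grid edges (vertices if $d=2$). Then
\begin{equation}
\|\nabla v\|^2=\|Cv\|^2+\|\curl v\|^2\qquad(v\in V_0).
\label{eq:gaffney}
\end{equation}
Indeed, extend $v$ by zero. For $i\ne j$, one factor of $\partial_jv_i\,\partial_iv_j$ vanishes at each boundary edge, and two summations by parts turn the sum of these products into $\sum\partial_iv_i\,\partial_jv_j$.

Let $Z_0=V_0\cap\ker C$, and let $Q$ be the orthogonal projector onto $Z_0$. The orthogonal complement $\mathcal G$ of $Z_0$ in $V$ consists of the velocities that agree with a discrete gradient on all interior faces. It contains $\operatorname{range}(C^T)$.

\subsubsection{The commutator at the boundary}

\begin{lemma}\label{lem:green}
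Let $|a|\lesssim\omega$ and $\Lip(a)\lesssim\sigma$, and put
$$t^a(g,v)=\frac1{2h}\sum_s\sum_{x\in T_s}(a(x)\cdot n_s)\,g(x)v(x).$$
For $g\in\mathcal G$ and $v\in\ker C$,
\begin{equation}
|v^TN^ag+t^a(g,v)|\lesssim\sigma\|g\|\|v\|+\|g_\Gamma\|_\Theta\|v\|_\Theta+\|g\|_\Theta\|v_\Gamma\|_\Theta .
\label{eq:green}
\end{equation}
In particular, $|v^TN^ag|\lesssim|g|_*|v|_*$. If $\Gamma\neq\emptyset$, $g\in\operatorname{range}(C^T)$ and $a=-(1-x_d)\omega e_d$, then
\begin{equation}
|v^TN^ag-\tfrac12v_\Gamma^T\Theta g_\Gamma|\lesssim\sigma\|g\|\|v\| .
\label{eq:green2}
\end{equation}
\end{lemma}

\begin{proof}
Let $m_j$ average the two values at distance $h/2$ in the direction $e_j$. Define the cell function $q=\sum_ja_jm_jg_j$. Since $Cv=0$, we have $v^TN^ag=v^T(N^ag-C^Tq)$.

We evaluate $N^ag-C^Tq$ at a face $x$ normal to $e_i$, with $a$ frozen at the value $a(x)$. The error is at most a constant times $\sigma\max_{|y-x|\le h}|g(y)|$, and it contributes the term $\sigma\|g\|\|v\|$. Extend $g$ by zero and put $\kappa_{ji}=\partial_jg_i-\partial_ig_j$. With frozen coefficients,
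\begin{equation}
(N^ag-C^Tq)(x)=\sum_{j\ne i}a_j\,m_j\kappa_{ji}(x)+
\begin{cases}\dfrac{a\cdot n_\Gamma}{2h}\,g(x),&x\in\Gamma,\\[1mm] 0,&x\text{ interior}.\end{cases}
\label{eq:frozen}
\end{equation}
The last term arises because $C^T$ treats $q$ as zero below $\Gamma$, where the formula for $q$ would give $a_dg(x)/2$.

Since $g\in\mathcal G$, $\kappa_{ji}$ vanishes at interior edges. For an interior face $x$, the sum therefore has one contribution for each side with $x\in T_s$. If $n_s=\pm e_j$, this contribution is
$$-\frac{a\cdot n_s}{2h}\,g(x)-\frac{a_j}2\,\partial_ig_j\bigl(x+\tfrac h2n_s\bigr).$$
The first part produces $-t^a(g,v)$. The second involves only $g_\Gamma$, and it produces the middle term in \eqref{eq:green}. For $x\in\Gamma$, the right-hand side of \eqref{eq:frozen} involves only nearby values of $g$ on $T\cup\Gamma$, with coefficients $\lesssim\omega/h$. This gives the last term in \eqref{eq:green}.

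In the setting of \eqref{eq:green2}, only $j=d$ occurs in the sum in \eqref{eq:frozen}. Now $\kappa_{di}$ vanishes on $\Gamma$ as well, because $g=C^Tp$ is the gradient of $p$ extended by zero below $\Gamma$. Next to the opposite side we have $|a|/h\le\omega\lesssim\sigma$. What remains is the last term of \eqref{eq:frozen}, with $a\cdot n_\Gamma=\omega$.
\end{proof}

The next lemma is a discrete version of Rellich's comparison between the normal and tangential derivatives of a harmonic function.

\begin{lemma}\label{lem:rellich}
For $g\in\mathcal G$,
$$|Pg|_*\lesssim|g|_*\lesssim|Pg|_*+\sigma^{1/2}\|g\|+\|g_\Gamma\|_\Theta .$$
\end{lemma}

\begin{proof}
The velocity $e=g-Pg$ lies in $\mathcal G\cap\ker C$, and $\|e\|\le\|g\|$. It vanishes if $\Gamma$ is empty. Otherwise, apply \eqref{eq:green} to the pair $(e,e)$ with $a(x)=\omega(x)(x-x_c)$, where $x_c$ is the center of $\Omega$. Since $e^TN^ae=0$ and $a\cdot n_s\ge\omega/4$ on $T_s$, we get $\|e_T\|_\Theta^2\lesssim\sigma\|e\|^2+\|e_\Gamma\|_\Theta\|e\|_\Theta$. Hence
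\begin{equation}
|e|_*^2\lesssim\sigma\|e\|^2+\|e_\Gamma\|_\Theta^2,
\label{eq:rel}
\end{equation}
which implies the second inequality.

Now take $a$ as in \eqref{eq:green2}. By skew-symmetry $e^TN^aPg=e^TN^ag$, so the two parts of Lemma~\ref{lem:green} give $|e_\Gamma^T\Theta(g-e)_\Gamma|\lesssim|g|_*|e|_*$. Thus $\|e_\Gamma\|_\Theta^2\lesssim|g|_*|e|_*$. By \eqref{eq:rel}, $|e|_*\lesssim|g|_*$, and the first inequality follows.
\end{proof}

\begin{lemma}\label{lem:Q}
For $u\in V$ we have $\en{Qu}\lesssim\en u+\|Qu\|_\Theta$ and $\|\nabla Qu\|\lesssim\|\nabla u\|$.
\end{lemma}

\begin{proof}
Let $z=Qu$. Then $\|z\|\le\|u\|$, and \eqref{eq:gaffney} gives $\|\nabla z\|=\|\curl u\|\lesssim\|\nabla u\|$. It remains to bound $\|z\|_{D_w}$.

Put $g=u-u_\Gamma-z\in\mathcal G\cap V_0$ and $q=-h\sum_j|w_j|\partial_jg_j$. With frozen coefficients, $D_wg=-h\sum_j|w_j|\partial_j(\partial_jg_i)$ at an interior face normal to $e_i$, where the inner difference is replaced by zero if its link would leave $\overline\Omega$. In either case the inner difference equals $\partial_ig_j$. So the frozen values of $D_wg$ and $C^Tq$ agree, and $|z^TD_wg|\lesssim\sigma\|z\|\|g\|$ as in Lemma~\ref{lem:green}. It follows that
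$$\|z\|_{D_w}^2\lesssim\|u-u_\Gamma\|_{D_w}^2+\sigma\|u\|^2\lesssim\en u^2,$$
where we used $\|u_\Gamma\|_{D_w}\lesssim\|u_\Gamma\|_\Theta$.
\end{proof}

\subsubsection{A boundary layer}

Divergence-free boundary correctors are familiar from the vanishing viscosity limit \cite{Kato84,TW02}. We need a discrete one of variable thickness. It is built from the inf-sup stability of the MAC scheme, in the following form. If $f$ has mean zero on a cube made of cells, then there is a velocity $b$, linear in $f$ and supported on the interior faces of that cube, with $Cb=f$ and $\|\nabla b\|\le c_d\|f\|$. Here the differences are those of $b$ extended by zero to the infinite grid. One obtains $b$ by taking face averages of an $H_0^1$ solution of the continuous divergence equation; see \cite{GHL12}.

\begin{lemma}\label{lem:layer}
There is a linear map $v\mapsto y(v)$ from $V_0$ to $Z_0$ such that $y=y(v)$ satisfies
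$$\|v+y\|_H\lesssim\en v,\qquad |y^TNu|\lesssim\en v\,\en u\quad\text{for all }u\in V .$$
\end{lemma}

\begin{proof}
{\em A covering.} Choose a maximal family of points $x_k\in\partial\Omega$ for which the balls of radius $\delta_k=\delta(x_k)$ about $x_k$ are disjoint. Since $\delta$ varies slowly, the concentric balls of radius $c\delta_k$ cover $T$ for some $c\lesssim1$. Any further fixed dilates of them have bounded overlap. We can therefore choose functions $0\le\eta_k\le1$, supported within distance $\lesssim\delta_k$ of $x_k$, with $\Lip(\eta_k)\lesssim1/\delta_k$ and $\sum_k\eta_k=1$ on $T$.

Let $\Omega_k\subset\overline\Omega$ be a closed cube made of cells, of side $\lesssim\delta_k$, that contains $x_k$ and all points of $\overline\Omega$ within distance $2h$ of the support of $\eta_k$. Write $\|\cdot\|_k$ for norms over $\Omega_k$, and put $\omega_k=\omega(x_k)$ and
$$E_k=\frac{\omega_k}{\delta_k}\|v\|_k^2+\nu\|\nabla v\|_k^2 .$$

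\smallskip\noindent{\em The local energies.} Let $x_k$ lie on the side $s$, with $n_s=\pm e_j$. Summation along the lines normal to $s$ gives
$$\frac{\omega_k}{\delta_k}\|v\|_k^2\lesssim\frac{\omega_k}h\|v_T\|_k^2+\omega_k\delta_k\|\partial_jv\|_k^2 .$$
By (A1) and (A2), throughout $\Omega_k$ we have
$$\omega_k\delta_k=\nu+h\omega_k\lesssim\nu+h|w_j|+h\sigma\ell\lesssim\nu_j+\sigma h^2 .$$
Hence $\sum_kE_k\lesssim\en v^2$. Moreover, $\omega_k\delta_k\|\nabla v\|_k^2\lesssim E_k$. This is immediate if $h\omega_k\le\nu$. Otherwise $\delta_k\le2h$, and it follows from $h\|\nabla v\|_k\lesssim\|v\|_k$.

\smallskip\noindent{\em The corrector.} The velocity $\eta_kv$ is supported on the interior faces of $\Omega_k$, so $C(\eta_kv)$ has mean zero there. Let $b_k$ be the velocity with $Cb_k=C(\eta_kv)$ provided by inf-sup stability on $\Omega_k$. Together with Poincar\'e's inequality, this gives
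$$\|\nabla b_k\|+h^{-1}\|(b_k)_T\|+\delta_k^{-1}\|b_k\|\lesssim\|\nabla(\eta_kv)\|\lesssim\bigl(E_k/(\omega_k\delta_k)\bigr)^{1/2}.$$
Set $y=\sum_k(b_k-\eta_kv)\in Z_0$. On $T$ we have $v+y=\sum_kb_k$. By bounded overlap,
\begin{equation}
\|(\omega\delta)^{1/2}\nabla y\|+\|(\omega/\delta)^{1/2}y\|+h^{-1}\|(\omega\delta)^{1/2}(v+y)_T\|\lesssim\en v .
\label{eq:y}
\end{equation}
Since $\omega\delta/h^2=\nu/h^2+\omega/h$, the last term controls both $\|v+y\|_\Theta$ and the boundary term in (A3). With \eqref{eq:scales} we obtain $\en y\lesssim\en v$, and then the first claim. The second claim follows from \eqref{eq:point}, \eqref{eq:y} and $w_j^2\le\nu_j\omega/\delta$.
\end{proof}

\subsubsection{Dissipation caused by the boundary flux}

\begin{lemma}\label{lem:hidden}
If $u\in V$ and $v^TS_1u=0$ for all $v\in Z_0$, then $\|Qu\|_\Theta\lesssim\|u\|_H$.
\end{lemma}

\begin{proof}
Normalize $\|u\|_H=1$. Put $z=Qu$, $g=u-z\in\mathcal G$ and $J=1+\|z\|_\Theta$. By (A3) and Lemma~\ref{lem:Q}, $\en u\lesssim1$ and $\en z\lesssim J$. Testing the equation with $v+y(v)$ and using Lemma~\ref{lem:layer}, we find
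\begin{equation}
|v^TNu|\lesssim\en v\qquad(v\in Z_0).
\label{eq:test}
\end{equation}

\smallskip\noindent{\em A multiplier that separates inflow from outflow.} Let $\varrho_s$ be the distance to the side $s$, and define
$$\chi=\sum_s\Bigl(1-\frac{2\Lambda\sigma\varrho_s}\omega\Bigr)_+\frac{w\cdot n_s}\omega,\qquad a=\chi w .$$
Then $|\chi|\lesssim1$ and $|\nabla\chi|\lesssim\sigma/\omega$. Consequently $|a|\lesssim\omega$ and $\Lip(a)\lesssim\sigma$.

Consider a point on a side $s$, and another side $s'$. By (A1) and (A2), $|w|\le M\sigma\ell+\Lambda\sigma\varrho_{s'}$ at this point. If the term $s'$ of $\chi$ is nonzero there, then $\Lambda\sigma\varrho_{s'}<\omega/2$, and so $\omega\lesssim\sigma\ell$. Thus $a\cdot n_s=(w\cdot n_s)^2/\omega+O(\sigma\ell)$ on $s$. Using (A2) again, and moving a distance $h/2$, we get
\begin{equation}
a\cdot n_s\ge c_1\omega-c_2\sigma\ell\quad\text{on }T_s,\qquad c_1\gtrsim1,\quad c_2\lesssim1 .
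\label{eq:sign}
\end{equation}

\smallskip\noindent{\em The test function.} Write $Q(\chi z)=\chi z-e$, where $e\in\mathcal G\cap V_0$ and $\|e\|\lesssim\|z\|$. Since $Cz=0$, we have $\|\omega Ce\|=\|\omega C(\chi z)\|\lesssim\sigma\|z\|$. Also $\curl e=0$. Applying \eqref{eq:gaffney} to $\omega e$ therefore gives $\|\omega\nabla e\|\lesssim\sigma\|z\|$.

Now \eqref{eq:trace} and $\nu_j\le\omega^2/\sigma$ give $\en e\lesssim1$ and $\en{\chi z}\lesssim J$. By \eqref{eq:point}, applied to $e$, we also have $|u^TNe|\lesssim1$. Taking $v=\chi z-e$ in \eqref{eq:test}, we conclude that $|(\chi z)^TNu|\lesssim J$.

\smallskip\noindent{\em The boundary term.} The entries of $\chi N$ and $N^a$ differ by $O(\sigma)$, and $z^TN^az=0$. Hence $|z^TN^ag|\lesssim J$. Since $g_\Gamma=u_\Gamma$ and $z_\Gamma=0$, \eqref{eq:green} gives $|t^a(g,z)|\lesssim J$. As $z=u-g$ and $|t^a(u,z)|\lesssim J$, it follows that $t^a(z,z)\lesssim J$. By \eqref{eq:sign}, \eqref{eq:trace} and Lemma~\ref{lem:Q},
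$$\|z\|_\Theta^2\lesssim J+\sigma\|z\|^2+\nu\|\nabla z\|^2\lesssim1+\|z\|_\Theta .$$
This proves the lemma.
\end{proof}

\subsection{Proof of the convergence estimate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The lower bound.} The velocity $u=u_f$ of \eqref{eq:energy} satisfies the hypothesis of Lemma~\ref{lem:hidden}. Hence $g=u-Qu$ obeys $|g|_*\lesssim\|u\|_H$. Since $Pg=Rf$, Lemma~\ref{lem:rellich} gives $\|Rf\|_\Theta^2\lesssim\|u\|_H^2=f^TS_2^{-1}f$. Together with \eqref{eq:energy}, this proves $\Re S_2^{-1}\gtrsim Y$.

\smallskip\noindent{\em The upper bound.} We choose a suitable right inverse in \eqref{eq:schur}. Given $f$, let $u=H^{-1}C^TS_H^{-1}f$, $z=Qu$ and $g=u-z$, and define
$$\widetilde Rf=g-y(z)=u-(z+y(z)).$$
This is linear in $f$, and $C\widetilde R=I$. Let $\|f\|_Y=1$. Then $\|u\|_H\le1$, $Pg=Rf$, $|Rf|_*\lesssim1$ and $g_\Gamma=u_\Gamma$. Lemma~\ref{lem:rellich} gives $|g|_*\lesssim1$, and so $\|z\|_\Theta\lesssim1$. By Lemmas~\ref{lem:Q} and~\ref{lem:layer},
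$$\en z+\en g+\|\widetilde Rf\|_H\lesssim1 .$$

For $v\in\ker C$, Lemmas~\ref{lem:green} and~\ref{lem:layer} give
$$|v^TN\widetilde Rf|\le|v^TNg|+|y(z)^TNv|\lesssim\|v\|_H .$$
Thus $Z^TS_1\widetilde RY^{-1/2}$ and $Z^TS_1^T\widetilde RY^{-1/2}$ have norms $\lesssim1$. It follows that the last term of \eqref{eq:schur} is bounded relative to $Y$, and so is $\widetilde R^TH\widetilde R$.

It remains to compare $\widetilde R^TN\widetilde R$ with $R^TNR$. Let primes refer to a second vector with $\|f'\|_Y=1$, and put $e=g-Rf\in\ker C$. Then
$$f'^T(\widetilde R^TN\widetilde R-R^TNR)f=e'^TNg-e^TNRf'-y(z')^TN\widetilde Rf+y(z)^TNg' .$$
The first two terms are bounded by Lemma~\ref{lem:green}, and the last two by Lemma~\ref{lem:layer}. This proves \eqref{eq:main}.

\smallskip\noindent{\em Convergence.} We have $\Re\widehat S_2^{-1}=X$, so $\Re G(s)\gtrsim Y$ for $0\le s\le1$. The derivative $G'=S_2^{-1}-\widehat S_2^{-1}$ is bounded relative to $Y$. Hence $\Re G(s)\succ0$ for all complex $s$ within a distance $\epsilon_0\gtrsim1$ of $[0,1]$. Apply Theorem~\ref{thm:gmres} with a Riemann map onto this set and with a fixed multiple of $Y$. The resulting norm is equivalent to the one in \eqref{eq:robust}.
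\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upwind}]
By (A1), (A2) and the second inequality in \eqref{eq:trace},
$$\|u\|_\Theta^2\lesssim\|u\|_{D_\partial}^2+\sigma\|u\|^2+\nu\|\nabla u\|^2 .$$
Also $D_\partial\lesssim\Theta$. Therefore
\begin{equation}
\en u^2\simeq\nu\|\nabla u\|^2+u^T(\sigma I+N_{\rm up})u .
\label{eq:equiv}
\end{equation}
Since $B^Tv=0$ on $V_0$, (A3) holds after $M$ is enlarged. The choice $X=Y$ gives \eqref{eq:new}.

Now let $\Gamma$ be empty, and let $X$ be the real part of \eqref{eq:explicit}. For $g=Rf$, \eqref{eq:gaffney} gives $\|\nabla g\|=\|f\|$, so $\|f\|_X\simeq\en g$ by \eqref{eq:equiv}. In this case $g$ is the velocity of the same name in the proof of the upper bound, so $\en g\lesssim\|f\|_Y$. Conversely, \eqref{eq:energy} and Lemma~\ref{lem:layer} give
$$\|f\|_Y^2\le\|g+y(g)\|_H^2+\|g\|_\Theta^2\lesssim\en g^2 .$$
Hence $X\simeq Y$, and Theorem~\ref{thm:main} applies.
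\end{proof}

We record two consequences of \eqref{eq:main} and \eqref{eq:adj} for later use:
\begin{equation}
\|W\|_{X^{-1}}\lesssim1,\qquad \|S_2^{-1}CS_1^{-1}r\|_{X^{-1}}\lesssim\|r\|_{H^{-1}} .
\label{eq:bounded}
\end{equation}

\subsection{Dependence on the time step}

The dependence on $\Lambda$ in \eqref{eq:robust} cannot be removed. Swirling flows reproduce the worst-case factor $\rho(0,\Lambda)$ of \eqref{eq:tanh}.

\begin{theorem}\label{thm:slow}
Let $d=3$, $\Delta t=1$ and $\Gamma=\emptyset$, and use \eqref{eq:upwind} with the preconditioner \eqref{eq:explicit}. For all $\Lambda>0$ and $k\ge1$ there is a smooth, compactly supported, divergence-free wind with $\|w\|_\infty,\Lip(w)\le\Lambda$ and the following property. For all sufficiently small $h$ and $\nu$, some $\mathbf r_0\ne0$ gives
$$\|\mathbf r_k\|_{\mathcal N}\ge\tfrac12\tanh^{2k}(\pi\Lambda/4)\,\|\mathbf r_0\|_{\mathcal N}.$$
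\end{theorem}

Since $-\log\tanh^2(\pi\Lambda/4)\sim4e^{-\pi\Lambda/2}$, a tenfold reduction of the residual can take a number of steps of order $e^{\pi\Lambda/2}$.

\begin{proof}
{\em The target eigenvalues.} Choose $L<\Lambda$ with $\rho(0,L)^k>\frac12\rho(0,\Lambda)^k$, and take the nodes $\mu_j$ and weights of \eqref{eq:quad} for $(\gamma,\alpha)=(0,L)$. The quadratic form in \eqref{eq:quad} is positive definite on real polynomials of degree at most $k$. Its minimum over $r(0)=1$ is therefore continuous under perturbations of the form. After conjugating some nodes and moving them slightly, we may assume that
$$\mu_j=\frac{\theta_j^2}{\theta_j^2+L^2},\qquad \theta_j=1+it_j,$$
with distinct $t_j>0$, and that this minimum exceeds $\frac14\rho(0,\Lambda)^{2k}$.

\smallskip\noindent{\em The flow.} Place the origin at the center of $\Omega$, and let
$$w=L\,\xi(|x|)\,e_3\times x+\varepsilon w_0 .$$
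Here $w_0$ is smooth, divergence-free and compactly supported, and it equals $e_3$ near the origin. The cutoff $0\le\xi\le1$ is smooth, equals $1$ near $0$, and vanishes beyond $1/4$. If it varies slowly enough in $\log|x|$, then $\|w\|_\infty,\Lip(w)\le\Lambda$ for small $\varepsilon$. Near the origin, axisymmetric vector fields satisfy $w\cdot\nabla v=\varepsilon\partial_3v+Le_3\times v$.

Let $\varrho$ be the distance to the axis. Fix a smooth axisymmetric function $b\not\equiv0$, supported in this neighborhood and away from the axis, and put
$$p_j=b\exp\bigl(i\varrho/\varepsilon^2+it_jx_3/\varepsilon\bigr),\qquad g_j=\nabla p_j,\qquad z_j=g_j\times e_3 .$$
Then $\nabla\cdot z_j=0$, $e_3\times g_j=-z_j$ and $e_3\times z_j=g_j-(\partial_3p_j)e_3$. Up to $L^2$ errors of size $O(\varepsilon)\|g_j\|$,
\begin{equation}
(1+w\cdot\nabla)g_j=\theta_jg_j-Lz_j,\qquad (1+w\cdot\nabla)z_j=\theta_jz_j+Lg_j .
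\label{eq:modes}
\end{equation}
As $\varepsilon\to0$, the normalized fields $g_j$ and their conjugates become mutually orthogonal, by the Riemann-Lebesgue lemma.

\smallskip\noindent{\em The discrete problem.} Below, $o(1)$ refers to letting first $h,\nu\to0$ and then $\varepsilon\to0$. Replace $p_j$ by its samples minus their mean, $g_j$ by $C^Tp_j$, and $z_j$ by its face averages, so that $Cz_j=0$. Scale all three so that $\|g_j\|=1$. By consistency, \eqref{eq:modes} holds for $S_1$ with errors $o(1)$.

Since $X\succeq R^TR$, we have $\|p\|_{X^{-1}}\le\|C^Tp\|$ for every $p$. For samples of a fixed smooth, compactly supported function the ratio of the two sides tends to $1$, as one sees by pairing $p$ with $CC^Tp$. Hence the $p_j$ and their conjugates are orthonormal in $X^{-1}$, up to $o(1)$.

Let $f_j=Cg_j$. As $g_j$ vanishes near the boundary, $\mathcal Lg_j=C^Tf_j$. Therefore, in the $X^{-1}$ norm,
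$$\widehat S_2^{-1}f_j=R^TS_1g_j=\theta_jp_j+o(1).$$
Also $S_1(\theta_jg_j+Lz_j)=(\theta_j^2+L^2)C^Tp_j+o(1)$. Apply $WS_2^{-1}CS_1^{-1}$ to this relation and use \eqref{eq:bounded}. The result is $\theta_j\widehat S_2^{-1}f_j=(\theta_j^2+L^2)Wp_j+o(1)$. Thus $Wp_j=\mu_jp_j+o(1)$, and by \eqref{eq:bounded}, $W^lp_j=\mu_j^lp_j+o(1)$ for $l\le k$.

Take $\mathbf r_0=(0,0,p)$ with $p=2^{-1/2}\sum_jc_j(p_j+\overline{p_j})$. The quadratic form $r\mapsto\|r(W)p\|_{X^{-1}}^2$ converges to the form in \eqref{eq:quad}, and the claim follows.
\end{proof}

The exponential growth can be avoided by building the preconditioner for a shorter time step, as in pseudo-time stepping.

\begin{theorem}\label{thm:shift}
Consider the upwind scheme under (A1) and (A2). Let $\mathcal K'$ be the matrix obtained by replacing $\sigma$ with $\sigma'=(1+\Lambda)\sigma$, and precondition it as in Corollary~\ref{cor:upwind}. There is a stationary iteration for the original system that reduces the error, in the norm $\mathcal N'$ belonging to $\mathcal K'$, by any factor $\epsilon<1$ using at most
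$$c\,(1+\Lambda)\log(2+\Lambda)\log(2/\epsilon)$$
applications of that preconditioner. The constant $c$ depends only on $d$ and $M$.
\end{theorem}

\begin{proof}
Primes refer to $\mathcal K'$. This system satisfies (A1) with $1$ in place of $\Lambda$, and (A2) with the same $M$. All constants below therefore depend only on $d$ and $M$.

Put $\mathcal E=I-\mathcal K'^{-1}\mathcal K$ and $q=\Lambda/(1+\Lambda)$. The image $(\phi_+,v_+,p_+)$ of $(\phi,v,p)$ under $\mathcal E$ satisfies
$$S_1'v_+-C^Tp_+=\Lambda\sigma v,\qquad Cv_+=0,\qquad \phi_+=-A^{-1}B^Tv_+ .$$
Since $H'\succeq\sigma'I$, we have $\|\Lambda\sigma v\|_{H'^{-1}}\le q\|v\|_{H'}$. Testing with $v_+$ gives $\|\phi_+\|_A\le\|v_+\|_{H'}\le q\|v\|_{H'}$. By \eqref{eq:bounded}, $\|p_+\|_{X'^{-1}}$ is at most a constant times $q\|v\|_{H'}$. Hence $\|\mathcal E^j\|_{\mathcal N'}\le c_0q^j$ for all $j\geq0$.

Let $r$ be the polynomial of degree at most $k$ that Theorem~\ref{thm:gmres} provides for $\mathcal T'$. The matrix $\mathcal Q=(I-r(\mathcal T'))\mathcal K'^{-1}$ can be applied with at most $k$ preconditioner solves. The iteration $x\leftarrow x+\mathcal Q(b-\mathcal Kx)$ has the error matrix $\mathcal E+\Delta$, where $\Delta=r(\mathcal T')(I-\mathcal E)$. For some $k=O(\log(2+\Lambda))$ we have $c_0\|\Delta\|_{\mathcal N'}\le(1-q)/2$. Expanding the power gives
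$$\|(\mathcal E+\Delta)^j\|_{\mathcal N'}\le c_0\bigl(q+c_0\|\Delta\|_{\mathcal N'}\bigr)^j\le c_0\Bigl(1-\frac1{2(1+\Lambda)}\Bigr)^j,$$
and the stated count follows.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

When $S_1$ has a positive definite symmetric part, two commutator constants determine the possible eigenvalues of the BFBt-preconditioned matrix and the worst-case rate of GMRES. For the time-stepped MAC equations under (A1)--(A3), the BFBt term captures the whole effect of convection on $S_2^{-1}$, up to a remainder that is uniformly bounded and coercive relative to $S_H^{-1}+R^T\Theta R$. This gives convergence independent of the mesh, the viscosity and the Courant number, even when fluid crosses the boundary.

The analysis has several limits. Assumption (A2) excludes fast sliding walls, such as the lid of a driven cavity, and winds that graze the boundary. We assume exact solves with $A$ and $S_1$. When a porous medium is present, we also assume a good approximation of the symmetric Schur complement $S_H$. The constants in Theorem~\ref{thm:main} have not been optimized, and we report no numerical experiments. Relaxing these assumptions, and treating general domains and finite element discretizations, are natural next steps.

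\end{document}
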